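\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\dm}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE Optimal Staggered Quantizers: Fixed-Rate Perceptual Coding of Scalar Log-Concave Sources Is a Convex Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-shot rate-distortion-perception (RDP) coding with finite common randomness has been solved on the unit circle, where symmetry dictates the code. We solve it, at fixed rate and under squared error, for every scalar log-concave source. With $L$ messages and $N$ equiprobable seeds, nonuniform staggered quantizers are optimal among all stochastic codes, and under a quadratic Wasserstein perception constraint their design is a strictly convex program. At perfect perceptual quality and fixed $L\geq2$, we then find the order of the distortion in excess of that with unlimited common randomness. It is $1/N^2$ for the uniform source, but $1/(N\log^2N)$ for Gaussian and Laplace sources, for which a biased seed restores $1/N^2$. Entropy coding changes the answer. For a source with a continuous, strictly increasing distribution function on a bounded interval, at perfect perceptual quality and each rate above one bit, staggered quantizers and dithered companders cannot approach the optimum with unlimited common randomness.
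\end{abstract}

\section{Introduction}

Classical fixed-rate scalar quantization has an essentially complete theory. Optimal cells are intervals, their thresholds solve the Lloyd--Max equations, and for a log-concave source these equations have only one solution \cite{trushkin,kieffer}. The best code for a Gaussian sample is therefore known at every number of levels.

The rate-distortion-perception (RDP) problem \cite{blau} also asks that the reconstruction be distributed like the source. Randomness shared by the encoder and the decoder then becomes a resource. Its value is understood for long blocks \cite{saldi2,wagner}, but much less so for a single sample. Without common randomness, perfect perceptual quality doubles the squared error \cite{yan}. With an unlimited amount, Saldi, Linder and Y\"uksel \cite{saldi1} proved that some mixture of quantizers with convex cells is optimal, and they expected structured classes such as dithered quantizers to be suboptimal.

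Building on an example of Theis and Agustsson \cite{theis}, Zhou and Tian \cite{zhou} connected these extremes by letting a seed with $N$ values select one of $N$ staggered uniform quantizers. Zou, Hussein and Chen \cite{zou} recently proved that this construction, as extended in \cite{hussein}, is optimal on the unit circle at fixed rate. Their converse bounds the estimation error and the cost of matching the source distribution separately. It is tight on the circle because a rotation costs nothing. On the line, moving an optimal quantizer increases its error, so the two costs must be traded against each other. To our knowledge, the best code was not known even for a Gaussian sample, one message bit and one shared bit.

In this work, we give the counterpart of the classical theory for scalar sources under squared error. We first show that at fixed rate and with equiprobable seeds, staggering loses nothing once the thresholds may be nonuniform (Theorem~\ref{thm:stag}). Our main result is that for log-concave sources and a quadratic Wasserstein perception constraint, choosing these thresholds is a strictly convex problem (Theorem~\ref{thm:convex}). This determines the one-shot tradeoff for every number of messages and seeds.

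We then find two ways in which the line differs from the circle at perfect perceptual quality. For Gaussian and Laplace sources at a fixed rate, coming within $\epsilon$ of the performance with unlimited common randomness takes $(1+o(1))\log_2(1/\epsilon)$ fair bits, twice as many as on the circle (Theorem~\ref{thm:order}). For bounded sources under entropy coding, the entire class of staggered quantizers and dithered companders is strictly suboptimal above one bit (Theorem~\ref{thm:entropy}).

Some of the tools have classical relatives. The exchange used for Theorem~\ref{thm:stag} is a convex-order form of the Monge property of interval quantizers \cite{wuzhang}. Optimal interleaving of thresholds, and uniqueness for log-concave sources, were studied for multiple description quantizers by Dumitrescu and Wu \cite{dumitrescu}. In that problem the cost is a sum of ordinary quantization errors, whereas here an output constraint couples the decoders.

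\section{Backgrounds}

\subsection{One-shot RDP coding}

The source $X$ is real, with mean zero and variance $\sigma^2<\infty$. We always assume that it is \emph{regular}: it takes values in an open interval $\Xc$, on which its distribution function $F$ is continuous and strictly increasing. The inverse of $F$ extends to a continuous map $q:[0,1]\to[-\infty,\infty]$. Every source with a log-concave density $f$ is regular.

A code has a seed $K$ independent of $X$. The encoder draws a discrete message $M$ given $(X,K)$, and the decoder draws $\hat X$ given $(M,K)$. Both may use private randomness. In an \emph{$(L,N)$ code}, $M$ takes at most $L$ values and $K$ is uniform on $N$ values; $N=\infty$ means that $K$ is arbitrary. Define
\[
D_{L,N}(P)=\inf\big\{\Eb(X-\hat X)^2:W_2^2(P_X,P_{\hat X})\leq P\big\}
\]
over $(L,N)$ codes, where $W_2$ is the Wasserstein distance. Perfect perceptual quality is the case $P=0$. Under entropy coding, the rate is $H=H(M|K)$, measured in nats.

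\subsection{The optimal decoder}

Let $Y=\Eb[X|M,K]$ have distribution function $G$. Put
\[
A=\Eb(X-Y)^2,\quad W=W_2(P_X,P_Y),\quad B=A+W^2 .
\]
For a fixed encoder, the least distortion under the perception constraint is $A+(W-\sqrt P)_+^2$; see \cite{freirich} and \cite[Lemma~1]{zou}. We write this quantity as
\begin{equation}
\sup_{0\leq\alpha<1}\Big[(1-\alpha)A+\alpha B-\frac{\alpha}{1-\alpha}P\Big].\label{eq:sup}
\end{equation}
It equals $B$ when $P=0$. For $P>0$, the supremum is attained at $\alpha=(1-\sqrt P/W)_+$.

Let $I_Y(a)=-\int_0^aG^{-1}$ and $I_X(a)=-\int_0^aq$. These are nonnegative concave functions on $[0,1]$. By Hoeffding's covariance identity, the largest correlation of $Y$ with a square-integrable variable having distribution function $F_1$ is
\begin{equation}
\int_\Rb I_Y(F_1(s))\dm s .\label{eq:hoeff}
\end{equation}
It is attained when both are nondecreasing functions of one random variable. In particular, $B=2\sigma^2-2\Gamma$, where
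\begin{equation}
\Gamma=\int_\Rb I_Y(F(s))\dm s=\int_\Rb I_X(G(s))\dm s .\label{eq:gamma}
\end{equation}

A tilde marks the quantities of a second code. We write $Y\preceq\tilde Y$ if $\Eb\phi(Y)\leq\Eb\phi(\tilde Y)$ for all convex $\phi$. For mean-zero variables it suffices to test $\phi(s)=(s-r)_+$ with $r$ rational, and the relation is equivalent to $I_Y\leq I_{\tilde Y}$ \cite[Sec.~3.A]{shaked}. It implies $\tilde A\leq A$ and $\tilde B\leq B$. By \eqref{eq:gamma}, the latter inequality is strict unless $Y$ and $\tilde Y$ have the same law.

\subsection{Staggered and dithered quantizers}

We describe cells and thresholds by their quantiles. The cell $(s,t]\subseteq[0,1]$ is the event $s<F(X)\leq t$. Its centroid $\bar q(s,t)=\frac1{t-s}\int_s^tq$ is strictly increasing in both endpoints.

A \emph{profile} is a nondecreasing right-continuous function $u:\Rb\to[0,1]$ with limits $0$ and $1$. Given a dither $Z$ uniform on $[0,1)$, the encoder sends the integer $M$ for which
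\[
u(Z+M-1)<F(X)\leq u(Z+M).
\]
Equivalently, $M=\lceil\chi(X)-Z\rceil$ with $\chi(x)=\min\{\theta:u(\theta)\geq F(x)\}$. This is a dithered quantizer with a monotone compander, as in \cite{akyol}. The variable $\Theta=Z+M$ has density and distribution function
\[
p(\theta)=u(\theta)-u(\theta-1),\qquad v(\theta)=\int_{\theta-1}^{\theta}u .
\]
The conditional mean is $Y_u=c(\Theta)$, where $c(\theta)=\bar q(u(\theta-1),u(\theta))$ is nondecreasing on $\{p>0\}$. Following \cite{li}, let $y(\theta)=q(v(\theta))$. Then $y(\Theta)$ has the law of $X$, and by \eqref{eq:hoeff} it is an optimal reconstruction at $P=0$. Thus
\begin{equation}
B(u)=\int_\Rb\int_{u(\theta-1)}^{u(\theta)}\big(q(a)-y(\theta)\big)^2\dm a\dm\theta ,\label{eq:B}
\end{equation}
and $A(u)$ is the same expression with $c$ in place of $y$. We write $D(u,P)$ for the resulting value of \eqref{eq:sup}.

Let $\Uc_{L,\infty}$ consist of the profiles equal to $0$ on $(-\infty,0)$ and to $1$ on $[L-1,\infty)$. They use at most $L$ messages. Let $\Uc_{L,N}$ consist of those that also take a constant value $u_j$ on each $[\frac{j-1}N,\frac jN)$. This set is the simplex
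\[
0\leq u_1\leq\dots\leq u_n\leq1,\qquad n=N(L-1),
\]
with $u_j=0$ for $j\leq0$ and $u_j=1$ for $j>n$.

For $u\in\Uc_{L,N}$ the encoder needs only $K=\lfloor NZ\rfloor$, and the rest of $Z$ can be drawn privately by the decoder. Each seed uses every $N$th threshold, and the $NL$ cells are $(u_{j-N},u_j]$. For cell $j$, the decoder samples the source conditioned on the quantile interval $(v_{j-1},v_j]$, where
\[
v_j=v(j/N)=(u_{j-N+1}+\dots+u_j)/N .
\]
This is the staggered quantizer of \cite{zhou}, except that the thresholds need not be equally spaced.

\section{Staggering is optimal at fixed rate}

\begin{theorem}\label{thm:stag}
Let $X$ be regular and $1\leq N\leq\infty$. For every $(L,N)$ code there is $u\in\Uc_{L,N}$ with $Y\preceq Y_u$. The encoder $u$ has a decoder with the same output distribution as the given code and no larger distortion. Moreover,
\begin{equation}
D_{L,N}(P)=\min_{u\in\Uc_{L,N}}D(u,P).\label{eq:program}
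\end{equation}
\end{theorem}

Since the output distribution is preserved, the second assertion applies to every perception measure.

\begin{proof}[Proof of Theorem \ref{thm:stag}]
Let $N$ be finite, and condition on one seed value. Number the messages by increasing conditional mean, and put $t_i=\Pb(M\leq i)$. Then $I_Y$ is linear between the $t_i$, and
\[
I_Y(t_i)=-\Eb[X\one\{M\leq i\}]\leq I_X(t_i).
\]
Equality holds for the quantizer with cells $(t_{i-1},t_i]$. The convex order is preserved by mixing, so we may assume that every seed uses $L$ intervals, some possibly empty.

Pool the $n$ thresholds of all seeds and sort them into $u_1\leq\dots\leq u_n$. The $NL$ cells define a matching of the left endpoints $(u_{j-N})_{j=1}^{NL}$ to the right endpoints $(u_j)_{j=1}^{NL}$. The profile $u$ matches them in increasing order. Any other collection of cells contains two cells $(s,t']$ and $(s',t]$ with $s<s'\leq t<t'$. Replace them by $(s,t]$ and $(s',t']$.

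For convex $\phi$, this does not decrease the sum over cells of length times $\phi(\text{centroid})$. Indeed, the sum is unchanged for affine $\phi$, so we may assume that $\phi$ vanishes at the two new centroids. The old centroids lie between them, where $\phi\leq0$. Each exchange strictly reduces the sum of squared lengths, so after finitely many we reach the cells of $u$. Hence $Y\preceq Y_u$.

For $N=\infty$, draw independent copies of the seed, and apply the finite case to the uniform mixture of the first $k$ resulting encoders. This gives profiles $u^{(k)}$. By the strong law, almost surely
\[
\liminf_k\Eb(Y_{u^{(k)}}-r)_+\geq\Eb(Y-r)_+
\]
for all rational $r$. By Helly's theorem, a subsequence converges almost everywhere to some $u\in\Uc_{L,\infty}$. The quantity
\[
\Eb(Y_u-r)_+=\int_0^L\Big(\int_{u(\theta-1)}^{u(\theta)}(q(a)-r)\dm a\Big)_+\dm\theta
\]
is continuous under this convergence. Thus $Y\preceq Y_u$.

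Suppose the given code has finite distortion and output distribution function $F_1$. Its correlation $\Eb[X\hat X]=\Eb[Y\hat X]$ is at most \eqref{eq:hoeff}. The decoder $F_1^{-1}(v(\Theta))$ attains \eqref{eq:hoeff} with the larger function $I_{Y_u}$, which proves the second assertion. Finally, Fatou's lemma in \eqref{eq:B} shows that $A$, $B$ and hence $D(\cdot,P)$ are lower semicontinuous under almost-everywhere convergence. Helly's theorem then gives a minimizer in \eqref{eq:program}.
\end{proof}

\section{Design of staggered quantizers for log-concave sources}

For $u\in\Uc_{L,N}$ with no empty cell, denote the encoder and decoder centroids by
\[
c_j=\bar q(u_{j-N},u_j),\qquad d_j=\bar q(v_{j-1},v_j).
\]
Let $m(s)=c_j$ for $q(v_{j-1})<s\leq q(v_j)$. At $P=0$, this is the regression function $m(s)=\Eb[X|\hat X=s]$.

\begin{theorem}\label{thm:convex}
Let $X$ have a log-concave density, and let $L\geq2$.
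\begin{enumerate}
\item For all $1\leq N\leq\infty$ and $P\geq0$, the function $D(\cdot,P)$ is strictly convex on $\Uc_{L,N}$. Thus \eqref{eq:program} is a convex program with a unique solution. Its value is convex in $P$.
\item For finite $N$ and $P=0$, the solution is the only vector $0<u_1<\dots<u_n<1$ that satisfies
\begin{equation}
q(u_j)=\frac1{d_{j+N}-d_j}\int_{d_j}^{d_{j+N}}m(s)\dm s\label{eq:lloyd}
\end{equation}
for $j=1,\dots,n$.
\item For $2\leq N<\infty$, no encoder is optimal both at $P=0$ and at $P=\sigma^2$.
\end{enumerate}
\end{theorem}

When $N=1$, \eqref{eq:lloyd} reduces to the Lloyd--Max condition $q(u_j)=(c_j+c_{j+1})/2$. It was suggested in \cite{hussein} that, with common randomness, one encoder might fail to serve all perception levels. Part 3 shows that this failure occurs for every scalar log-concave source.

As an example, take $L=N=2$. For a symmetric source, uniqueness forces $u_2=1-u_1$. For the uniform source on an interval of length one, $\Gamma=(3u_1-5u_1^2+2u_1^3)/8$, and so
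\[
u_1=\frac{5-\sqrt7}6,\qquad D_{2,2}(0)=\frac{26-7\sqrt7}{216}\approx0.0346,
\]
compared with $D_{2,1}(0)=1/24$. For the standard Gaussian, solving \eqref{eq:lloyd} numerically puts the two thresholds near $\pm0.44$. The shared bit lowers the distortion from about $0.73$ to about $0.58$.

The mechanism behind Theorem~\ref{thm:convex} is that the decoder quantile $v$ is linear in $u$ and never leaves the encoder cell. On this region, an ordinary quantizer has a convex distortion. To state this, for $0=a_0\leq a_1\leq\dots\leq a_{2L}=1$ let
\[
\Lambda(a)=\sum_{i=1}^L\int_{a_{2i-2}}^{a_{2i}}\big(q(t)-q(a_{2i-1})\big)^2\dm t\in[0,\infty].
\]
The even coordinates are thresholds and the odd ones are outputs.

\begin{lemma}\label{lem:convex}
If $f$ is log-concave, then $\Lambda$ is convex, and strictly convex where it is finite.
\end{lemma}

\begin{proof}
Let $T_r(b)=F(q(b)+r)$. This function is continuous on $[0,1]$ and locally absolutely continuous on $(0,1)$, with derivative $f(q(b)+r)/f(q(b))$. By log-concavity, $T_r$ is concave for $r>0$ and convex for $r<0$. (This is the familiar concavity of the power curve of a test with monotone likelihood ratio.) For $s\leq b\leq t$, integrating the tail probabilities of the error gives
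\begin{multline}
\int_s^t\big(q(a)-q(b)\big)^2\dm a\\
=\int_0^\infty2r\big[(t-T_r(b))_++(T_{-r}(b)-s)_+\big]\dm r .\label{eq:layer}
\end{multline}
Both positive parts are convex in $(s,b,t)$, so $\Lambda$ is convex.

Suppose $\Lambda$ is finite and affine along a segment $a(\tau)$, $0<\tau<1$. Then in every cell, each positive part in \eqref{eq:layer} is affine in $\tau$ for almost all $r>0$, and by continuity for all $r>0$. Being nonnegative, it vanishes either for all $\tau$ or for none.

Put $\xi_i(\tau)=q(a_i(\tau))$. The indices with finite $\xi_i$ are consecutive and do not depend on $\tau$. For finite $q(b)$, we have $t>T_r(b)$ exactly when $r<q(t)-q(b)$, and similarly on the left. Therefore the distances between consecutive finite $\xi_i$ are constant. All of them move by a common shift, $\xi_i(\tau)=\xi_i(\frac12)+\delta(\tau)$.

If $\Xc$ has a finite endpoint, that endpoint is fixed and $\delta=0$. Otherwise $\Xc=\Rb$. At $\tau=\frac12$, all but finitely many $x$ lie strictly between an output $q(b)$ and an adjacent threshold, and this output is finite because $\Lambda<\infty$. The corresponding positive part, with $r=|x-q(b)|$, shows that $F(x+\delta(\tau))$ is affine in $\tau$. The law of $X$ is thus the equal mixture of the laws of $X-\delta(\frac14)$ and $X-\delta(\frac34)$. Comparing second moments gives $\delta(\frac14)=\delta(\frac34)=0$. In both cases the segment is a single point.
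\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
\emph{Part 1.} Since $u(\theta-1)\leq v(\theta)\leq u(\theta)$, the vector
\[
a^z=\big(0,v(z),u(z),v(z+1),\dots,v(z+L-1),1\big)
\]
is in the domain of $\Lambda$ for each $z\in[0,1)$. It is affine in $u$, and \eqref{eq:B} says that $B(u)=\int_0^1\Lambda(a^z)\dm z<\infty$. Distinct profiles give distinct $a^z$ on a set of positive measure. Hence $B$ is strictly convex by Lemma~\ref{lem:convex}.

To obtain $A(u)$, we minimize the integrand over its odd coordinates. The minimum is finite and is attained at the centroids, so this partial minimization preserves strict convexity. The expression in brackets in \eqref{eq:sup} is therefore strictly convex in $u$ and jointly convex in $(u,P)$. The supremum is attained for $P>0$ and equals $B$ for $P=0$, so it has both properties too. This proves part 1.

\emph{Part 2.} The optimal profile has no empty cell. Otherwise some seed has an unused message. Using it to split a cell would strictly increase $Y$ in the convex order, and so strictly decrease $B$.

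Put $w_k=v_k-v_{k-1}=(u_k-u_{k-N})/N$. Then
\[
\Gamma=\sum_{k=1}^{NL}w_kc_kd_k=\sum_{k=1}^{NL}\frac1{Nw_k}\int_{u_{k-N}}^{u_k}q\ \int_{v_{k-1}}^{v_k}q .
\]
This expression is continuously differentiable where all $w_k>0$, and
\begin{align*}
N\frac{\partial\Gamma}{\partial u_j}
&=q(u_j)(d_j-d_{j+N})-c_jd_j+c_{j+N}d_{j+N}\\
&\quad+\sum_{k=j}^{j+N-1}q(v_k)(c_k-c_{k+1})\\
&=\int_{d_j}^{d_{j+N}}\big(m(s)-q(u_j)\big)\dm s .
\end{align*}

Suppose the optimum has a maximal run $u_j=\dots=u_k$ with $j<k$. We may lower $u_j$ or raise $u_k$, so $\partial_j\Gamma\geq0\geq\partial_k\Gamma$. The average of $m$ over $[d_j,d_{j+N}]$ is then at least its average over $[d_k,d_{k+N}]$. However, the $d_i$ increase strictly, and $m$ is nondecreasing. It is also nonconstant on the first interval, because $c_j<q(u_j)<c_{j+N}$. This is a contradiction. The optimum is therefore interior and satisfies \eqref{eq:lloyd}. By part 1, there is no other interior stationary point.

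\emph{Part 3.} Since $W^2\leq A\leq\sigma^2$, we have $D(u,\sigma^2)=A(u)$. This is minimized by $N$ copies of the Lloyd--Max quantizer. By Theorem~\ref{thm:stag}, an encoder optimal at both values of $P$ would yield a profile optimal at both. Its thresholds would be repeated by part 1, and distinct by part 2.
\end{proof}

\section{How much common randomness is needed}

From now on $P=0$. Define the excess distortion
\[
\varepsilon_N=D_{L,N}(0)-D_{L,\infty}(0).
\]
Let $\varepsilon_N^{\rm b}\leq\varepsilon_N$ be the least excess when the seed may have any distribution on $N$ values. The constants implied by $\lesssim$ and $\asymp$ depend only on the source and on $L$.

\begin{theorem}\label{thm:order}
Let $X$ have a log-concave density $f$, fix $L\geq2$, and let $N\to\infty$.
\begin{enumerate}
\item In all cases, $\varepsilon_N^{\rm b}\gtrsim N^{-2}$.
\item If $\inf_\Xc f>0$, then $\varepsilon_N\asymp N^{-2}$.
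\item If $f(x)\propto e^{-|x|^\beta}$ with $\beta\geq1$, then
\[
\varepsilon_N\asymp\frac1{N\ln^2N},\qquad\varepsilon_N^{\rm b}\asymp\frac1{N^2}.
\]
\end{enumerate}
\end{theorem}

On the circle, the formula in \cite{zhou} gives the order $N^{-2}$. The slower order in part 3 arises because the optimal dithered code occasionally devotes a message to extreme reconstructions. A uniform seed cannot choose such a quantizer with probability below $1/N$. A related tail effect occurs when a distribution is approximated by atoms of equal weight \cite{xu}.

The proof starts from a first-order condition, which will also be used for entropy coding. Let
\[
\Delta(a,b)=\int_b^a\big(q(t)-q(b)\big)\dm t\geq0 .
\]

\begin{lemma}\label{lem:price}
Consider a class of codes with finite $H$ that contains the one-message code and is closed under mixing by a shared coin. Let $\lambda\geq0$, and suppose that a code with nonconstant $Y$ maximizes $\Gamma-\lambda H$ in this class. Define the convex function $\phi(s)=\int_0^sq(G(t))\dm t$. For every code in the class, $\Eb\phi(\tilde Y)$ is finite, and
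\begin{gather}
\Eb\phi(\tilde Y)-\lambda\tilde H\leq\Eb\phi(Y)-\lambda H,\label{eq:price}\\
\Gamma-\tilde\Gamma=\Eb\phi(Y)-\Eb\phi(\tilde Y)+\int_\Rb\Delta(\tilde G,G)\dm s .\label{eq:breg}
\end{gather}
\end{lemma}

\begin{proof}
Use the second code with probability $\tau$. As $\tau\downarrow0$, the quotient $[I_X(G+\tau(\tilde G-G))-I_X(G)]/\tau$ increases to $q(G)(G-\tilde G)$, taken to be zero where $G=\tilde G$. It is bounded below by the integrable function $I_X(\tilde G)-I_X(G)$. By \eqref{eq:gamma}, monotone convergence and optimality, the limit is integrable and
\begin{equation}
\int_\Rb q(G)(G-\tilde G)\dm s\leq\lambda(\tilde H-H).\label{eq:dir}
\end{equation}
Since $0<G(0)<1$, Fubini's theorem gives
\[
\Eb\phi(\tilde Y)=\int_\Rb q(G)\big(\one\{s\geq0\}-\tilde G\big)\dm s .
\]
The integrability just proved, applied to the one-message code, shows that $\Eb\phi(Y)$ is finite. The left side of \eqref{eq:dir} therefore equals $\Eb\phi(\tilde Y)-\Eb\phi(Y)$, which gives \eqref{eq:price}. For \eqref{eq:breg}, integrate the identity $I_X(G)-I_X(\tilde G)=q(G)(\tilde G-G)+\Delta(\tilde G,G)$.
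\end{proof}

For the sources in part 3, write $\ell(a)=\ln(1/a)$ and $\gamma=1-1/\beta\in[0,1)$. The standard tail estimate $F(x)\asymp|x|^{1-\beta}f(x)$ as $x\to-\infty$ gives
\begin{equation}
q'(a)\asymp\frac1{a\,\ell(a)^\gamma},\quad|q(a)|\asymp\ell(a)^{1-\gamma}\quad(0<a\leq\tfrac14).\label{eq:tail}
\end{equation}
The next lemma is proved in the appendix.

\begin{lemma}\label{lem:profile}
Let $X$ be log-concave, let $L\geq2$, and let $u$ minimize $B$ on $\Uc_{L,\infty}$. Then $u$ is continuous and strictly increasing on $(0,L-1)$. The centroid $c$ is strictly increasing on $(0,L)$, so that $G(c(\theta))=v(\theta)$, and it is locally Lipschitz on $(0,1)$.

If $f(x)\propto e^{-|x|^\beta}$ with $\beta\geq1$, then as $\theta\downarrow0$ we have $c(\theta)\to-\infty$ and
\begin{gather}
u(\theta/2)\asymp u(\theta),\quad v(\theta)\asymp\theta u(\theta),\quad\ell(v(\theta))\asymp\ell(\theta),\label{eq:slow}\\
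v(\theta)c'(\theta)\asymp\ell(\theta)^{\gamma-2}\quad\text{almost everywhere.}\label{eq:speed}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Let $u$ be as in Lemma~\ref{lem:profile}, and apply Lemma~\ref{lem:price} to the $(L,\infty)$ codes with $\lambda=0$. Every such code satisfies
\begin{equation}
\tilde B-B\geq2\int_\Rb\Delta(\tilde G,G)\dm s .\label{eq:lower}
\end{equation}

\emph{Part 1.} We have $\Delta(a,b)\geq(a-b)^2/(2\sup f)$. On $[c(\frac13),c(\frac23)]$, the difference quotients of $G$ are bounded away from zero by Lemma~\ref{lem:profile}. With $N$ seeds, this interval splits into at most $NL+1$ pieces on which $\tilde G$ is constant. A piece of length $r$ contributes $\gtrsim r^3$ to \eqref{eq:lower}, so the total is $\gtrsim N^{-2}$.

\emph{A sampled code.} Split $[0,1)$ into at most $N$ intervals $J_k$, and draw $z_k$ uniformly from $J_k$. Consider the code that uses the quantizer with dither $z_k$ with probability $|J_k|$. Averaged over the draws, $\tilde G$ equals $G$ and $\Eb\phi(\tilde Y)$ equals $\Eb\phi(Y)$. By \eqref{eq:breg}, some draw has excess at most
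\begin{equation}
2\int_\Rb\Eb\,\Delta(\tilde G(s),G(s))\dm s .\label{eq:upper}
\end{equation}
Points with $G(s)\in\{0,1\}$ contribute nothing. For any other $s$, define $\theta\in(0,L)$ by $v(\theta)=G(s)$. For almost every dither $z$, the cells with centroid at most $s$ have total length $u(\tilde z)$, where $\tilde z\in(\theta-1,\theta)$ is congruent to $z$ modulo one. Thus
\[
G(s)=\int_0^1u(\tilde z)\dm z,\qquad\tilde G(s)=\sum_k|J_k|\,u(\tilde z_k).
\]
The map $z\mapsto u(\tilde z)$ has total variation at most $2p(\theta)$, and it vanishes for $z>\theta$. Let $h=h(\theta)$ be the largest length of a $J_k$ that meets $[0,\theta]$. It follows that
\begin{equation}
|\tilde G(s)-G(s)|\leq2p(\theta)h,\qquad\tilde G(s)\leq\theta+h .\label{eq:riemann}
\end{equation}

\emph{Part 2.} Here $\Xc$ is bounded and $\Delta(a,b)\leq(a-b)^2/(2\inf f)$. With $N$ equal intervals, \eqref{eq:upper} and \eqref{eq:riemann} give $\varepsilon_N\lesssim N^{-2}$.

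\emph{Part 3, upper bounds.} Fix a small $\theta_0>0$. We use partitions symmetric about $\frac12$ with $\max|J_k|\lesssim1/N$. On the bounded interval $[c(\theta_0),c(L-\theta_0)]$, the function $G$ stays away from $0$ and $1$. This interval therefore contributes $O(N^{-2})$ to \eqref{eq:upper}. The optimal profile is symmetric by uniqueness, so it remains to treat the left tail.

Let $s=c(\theta)$ with $\theta\leq\theta_0$, and put $V=\tilde G(s)$. This variable has mean $v=v(\theta)\leq\theta$, and $|V-v|\lesssim vh/\theta$ by \eqref{eq:slow} and \eqref{eq:riemann}. On $(0,\theta+h]$ we have $q'(a)\lesssim\ell(\theta+h)^{-\gamma}/a$. Integrating twice and applying Jensen's inequality gives
\begin{align*}
\Eb\Delta(V,v)&\lesssim\ell(\theta+h)^{-\gamma}\,\Eb[V\ln(V/v)]\\
&\leq\ell(\theta+h)^{-\gamma}\,v\ln(\Eb V^2/v^2)\\
&\lesssim\ell(\theta+h)^{-\gamma}\,v\ln(1+h^2/\theta^2).
\end{align*}
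By \eqref{eq:speed}, the left tail contributes at most a constant times
\begin{equation}
\int_0^{\theta_0}\frac{\ln(1+h(\theta)^2/\theta^2)}{\ell(\theta+h(\theta))^2}\dm\theta .\label{eq:tailint}
\end{equation}
For equal intervals, $h=1/N$. The range $\theta\leq N^{-1/2}$ gives $O(1/(N\ln^2N))$, and the rest gives $O(N^{-3/2})$.

For a biased seed, take the endpoints $\frac12(k/\lfloor N/2\rfloor)^3$, $0\leq k\leq\lfloor N/2\rfloor$, and their mirror images. Then $h(\theta)\lesssim\theta^{2/3}/N+N^{-3}$. In \eqref{eq:tailint}, the range $\theta\leq N^{-3}$ gives $O(N^{-3})$. The rest is at most a constant times $N^{-2}\int_0^1\theta^{-2/3}\dm\theta$. Together with part 1, this proves $\varepsilon_N^{\rm b}\asymp N^{-2}$.

\emph{Part 3, lower bound.} Let $\tilde u$ be the optimal profile in $\Uc_{L,N}$. We have shown that $\varepsilon_N\to0$. Helly's theorem, lower semicontinuity and uniqueness then imply $\tilde u(\frac12)\to u(\frac12)$. Hence, for large $N$, every cell of $\tilde u$ with centroid at most $c(\theta_0)$ has index below $\frac12$, and so has the form $(0,a]$. Such a cell is determined by its centroid. An atom of $\tilde G$ at $c(\theta)$, $\theta\leq\theta_0$, therefore has mass at least $u(\theta)/N$.

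Let $t=\rho/N$. By \eqref{eq:slow}, we can fix $\rho>0$ so small that $2v(32t)\leq u(t)/N$ for all large $N$. We claim that
\begin{equation}
\tilde G(c(\theta))\notin\big(v(\theta)/2,\,2v(\theta)\big)\label{eq:far}
\end{equation}
throughout one of the intervals $[t,2t]$, $[8t,16t]$ and $[16t,32t]$. If $\tilde G$ has an atom in $[c(t),c(16t)]$, the third interval works. Otherwise $\tilde G$ has a constant value $b$ there. Since $v$ is convex on $[0,1]$ and $v(0)=0$, we have $v(8t)\geq4v(2t)$. The first interval works if $b\geq2v(2t)$, and the second works if not.

Where \eqref{eq:far} holds, \eqref{eq:tail} and \eqref{eq:slow} give $\Delta(\tilde G,G)\gtrsim v(\theta)\ell(\theta)^{-\gamma}$. By \eqref{eq:speed} and \eqref{eq:lower}, we conclude that $\varepsilon_N\gtrsim t/\ell(t)^2\asymp1/(N\ln^2N)$.
\end{proof}

\section{Staggered quantizers under entropy coding}

Let $D^{\rm ec}(R)$ be the infimum of the distortion at $P=0$ over all codes with an arbitrary seed and $H(M|K)\leq R$. Let $D^{\rm st}(R)$ be the infimum of $B(u)$ over all profiles with $H(M|Z)\leq R$. The second class contains every staggered quantizer and every dithered quantizer with a monotone compander. The number of levels is unrestricted, and each dither value may have its own entropy code.

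\begin{theorem}\label{thm:entropy}
If $X$ is regular and bounded, then $D^{\rm st}(R)>D^{\rm ec}(R)$ for every finite $R>\ln2$.
\end{theorem}

This includes the uniform source used in the experiment of \cite{zhou}. The exchange in the proof of Theorem~\ref{thm:stag} makes cell probabilities more equal, which increases entropy. The proof below shows that near an endpoint of the source, the resulting conflict cannot be avoided.

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Suppose that the two infima are equal.

\emph{A limiting code.} Describe a partition by its threshold set, a closed set $S\subseteq[0,1]$ containing $0$ and $1$. These sets form a compact space under the Hausdorff metric. For $a\in[0,1]$, let $l(a)\leq a\leq r(a)$ be the nearest points of $S$ on each side. Define
\[
H(S)=-\int_0^1\ln\big(r(a)-l(a)\big)\dm a ,
\]
and let $Y_S=\bar q(l(a),r(a))$ at $a=F(X)$, with $\bar q(a,a)=q(a)$. If $H(S)<\infty$, then $S$ is a null set, and these are the entropy and conditional mean of a quantizer. When $S_k\to S$, the functions $l$ and $r$ converge at all but countably many $a$. Thus $H(S)$ is lower semicontinuous, and the law of $Y_S$ is weakly continuous.

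Any two threshold sets of one profile \emph{interlace}: the closed interval between two distinct points of either set contains a point of the other. This relation is preserved under limits.

Take a minimizing sequence of profiles, and let $\pi$ be a weak limit point of the laws of their threshold sets. Using $S\sim\pi$ as the seed gives a code with $H\leq R$. By \eqref{eq:gamma} and bounded convergence, it has $B=D^{\rm ec}(R)$. Any two sets in the compact support $\Sc$ of $\pi$ interlace.

\emph{A Lagrangian.} The function $D^{\rm ec}$ is convex by time sharing and tends to zero at infinity. Also $D^{\rm ec}(R)=B\geq A>0$. It therefore has a subgradient $-2\lambda<0$ at $R$. Consequently our code has $H=R$ and maximizes $\Gamma-\lambda H$. Let $\phi$ be given by Lemma~\ref{lem:price}; it is Lipschitz because $q$ is bounded. By \eqref{eq:price}, $\pi$-almost every $S$ maximizes
\[
\Lc=\Eb\phi(\tilde Y)-\lambda\tilde H
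\]
among all codes. By upper semicontinuity, every $S\in\Sc$ does.

The cells of a maximizer cannot be arbitrarily small. Let $p_*$ be the length of its largest cell. Comparison with the one-message code gives $\ln(1/p_*)\leq H(S)\leq C/\lambda$, where $C$ depends only on the source. Merging the message of another cell, of length $p$, with that of the largest cell saves entropy at least $p\ln(p_*/p)$. It lowers $\Eb\phi$ by at most $Cp$, for a suitable choice of $C$. Hence $p\geq e^{-2C/\lambda}$. The sets in $\Sc$ are thus finite, and their successive thresholds vary continuously.

\emph{Two extreme partitions.} Call the smallest positive point of $S$ its first threshold. Let $t_0$ and $t'$ be the smallest and largest first thresholds in $\Sc$. If $t'=1$, interlacing allows every set at most one interior point, and then $R\leq\ln2$. So $0<t_0\leq t'<1$.

Choose $S'\in\Sc$ with first threshold $t'$. Among the sets with first threshold $t_0$, choose $S_0$ whose next point $t_1$ is smallest. Interlacing gives $t'\leq t_1$.

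Every first cell in $\Sc$ has centroid at most $\bar q(0,t')$. Every other cell $(s,t]$ has $s\geq t_0$ and $t\geq t_1$. The latter inequality follows from the choice of $t_1$ if $s=t_0$, and from interlacing with $S_0$ if $s>t_0$. No centroid therefore lies strictly between $\bar q(0,t')$ and $\bar q(t_0,t_1)$. Since $\phi'=q(G)$, the function $\phi$ agrees with an affine function $\phi_1$ on $[\bar q(0,t'),\bar q(t_0,t_1)]$.

\emph{The case $t'<t_1$.} Form one partition from $(0,t_1]$ followed by the rest of $S_0$. Form another from $(0,t_0]$ and $(t_0,t']$, the latter possibly empty, followed by the rest of $S'$. Relative to $S_0$ and $S'$, we have replaced the cells $(0,t']$ and $(t_0,t_1]$ by $(0,t_1]$ and $(t_0,t']$. All their centroids lie where $\phi=\phi_1$, so the sum of the two values of $\Eb\phi$ is unchanged. The lengths have the same sum and are strictly further apart, so the total entropy strictly decreases. One of the new partitions exceeds the maximum of $\Lc$, a contradiction.

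\emph{The case $t'=t_1$.} Now $S_0$ and $S'$ share the threshold $t_1<1$. Exchanging their parts to the right of $t_1$ preserves the sum of their values, so it produces two maximizers. Hence $(0,t_1]$ and $(t_0,t_1]$ are each followed by the same cell $(t_1,t_2]$ in some maximizer. Let $\phi_2$ be a supporting line of $\phi$ at $\bar q(t_1,t_2)$. Since $\phi\geq\phi_1$ and $\phi\geq\phi_2$, the function
\begin{multline*}
t\mapsto\int_s^t\phi_1(q(a))\dm a+\int_t^{t_2}\phi_2(q(a))\dm a\\
+\lambda(t-s)\ln(t-s)+\lambda(t_2-t)\ln(t_2-t)
\end{multline*}
has a maximum at $t_1$, both for $s=0$ and for $s=t_0$. But its derivatives at $t_1$ in the two cases differ by $\lambda\ln\frac{t_1}{t_1-t_0}>0$. This contradiction completes the proof.
\end{proof}

\section{Conclusion}

At fixed rate, under squared error and with equiprobable seeds, staggered quantizers are optimal for regular scalar sources. For log-concave sources, the one-shot Wasserstein tradeoff is the value of a strictly convex program. The number of seeds needed to approach dithered performance depends on the tails of the source. For bounded sources under entropy coding, we have shown that a different structure is needed above one bit, but we have determined neither that structure nor the size of the gap.

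\appendix

\begin{proof}[Proof of Lemma \ref{lem:profile}]
Let $\phi$ be given by Lemma~\ref{lem:price} with $\lambda=0$, and let $\psi(b)=\sup_s[sb-\phi(s)]$. The slopes of $\phi$ tend to the endpoints of $\Xc$. Thus $\psi$ is finite and convex on $\Xc$, and $\phi(s)=\sup_{b\in\Xc}[sb-\psi(b)]$. Put $V^*=\Eb\phi(Y)$, and for a nonempty finite set $S\subset\Xc$ define
\[
V(S)=\Eb\max_{b\in S}\,[Xb-\psi(b)].
\]
If $|S|\leq L$, applying \eqref{eq:price} to the encoder that sends the maximizing $b$ gives $V(S)\leq V^*$.

Since $c$ is nondecreasing, $G(c(\theta)-)\leq v(\theta)\leq G(c(\theta))$ whenever $p(\theta)>0$. Hence $y(\Theta)$ is almost surely a subgradient of $\phi$ at $Y$, and
\[
\Eb\big[Xy(\Theta)-\psi(y(\Theta))\big]=V^*.
\]
It follows that for almost every dither $z$, the set $S_z$ of outputs of the nonempty cells has $V(S_z)=V^*$. Moreover, the quantizer assigns almost every source value to a maximizing output in $S_z$.

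\emph{Every message is needed.} We have $\Eb\phi(X)>V^*$. Otherwise, equality in Jensen's inequality would make $\phi$ affine on almost every cell. Then $G$ would almost surely be constant near $Y$, which is impossible. By monotone convergence, some finite set $T$ has $V(T)>V^*$. For $1\leq|S|\leq L-1$,
\begin{align*}
V(T)-V^*&\leq V(T)-V(S)\\
&\leq\sum_{b\in T}\big[V(S\cup\{b\})-V(S)\big]\\
&\leq|T|\,\big(V^*-V(S)\big).
\end{align*}
There is thus a constant $\kappa>0$ such that
\begin{equation}
V(S)\leq V^*-\kappa\quad\text{for }1\leq|S|\leq L-1.\label{eq:kappa}
\end{equation}
Consequently $p>0$ almost everywhere on $(0,L)$. On this interval, $y$ is strictly increasing and locally Lipschitz, with $y'=p\,q'(v)$.

\emph{The threshold equation.} For $0<\theta<L-1$, write $x=q(u(\theta))$, $y_+=y(\theta+1)$, $c_+=c(\theta+1)$ and $g=y_+-y$. The two outputs tie at their common threshold, so
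\[
xg=\psi(y_+)-\psi(y).
\]
This holds for almost every $\theta$, and then for all $\theta$ by right-continuity. Hence $x$ is locally Lipschitz. Since $c$ is a subgradient of $\psi$ at $y$, we have $(\psi(y))'=cy'$ almost everywhere. Differentiation gives
\begin{equation}
gx'=(x-c)y'+(c_+-x)y_+'>0\quad\text{a.e.}\label{eq:ode}
\end{equation}
So $u$ is continuous and strictly increasing on $(0,L-1)$, and $c$ is strictly increasing on $(0,L)$.

For $0<\theta<1$ the cell is $(0,u]$, and $c=\Eb[X|X\leq x]$. This is locally Lipschitz in $\theta$, with
\begin{equation}
c'=\frac{f(x)(x-c)}{F(x)}\,x'.\label{eq:cprime}
\end{equation}
The first half of the lemma follows.

\emph{The tail.} For $0<\theta<1$, put $\Psi=\Eb(x-X)_+=u\,(x-c)$. Reassigning the first cell to the second output lowers the value of the quantizer by $\Psi g$. Thus $\Psi g\geq\kappa$, by \eqref{eq:kappa} and continuity. On the other hand, $\Psi'=ux'$ and \eqref{eq:ode} give
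\[
(\Psi g)'=u\,(c_+-c)\,y_+'\geq0 .
\]
Therefore $\Psi g\asymp1$ as $\theta\downarrow0$.

Now let $f(x)\propto e^{-|x|^\beta}$. As $\theta\downarrow0$, both $y_+$ and $y_+'$ stay bounded. By \eqref{eq:tail}, $g\asymp\ell(v)^{1-\gamma}$, and so $\Psi\asymp\ell(v)^{\gamma-1}\to0$. In particular, $x$ and $c$ tend to $-\infty$. The tail estimate for $F$ gives
\begin{equation}
x-c\asymp|x|^{1-\beta}\asymp F(x)/f(x).\label{eq:mills}
\end{equation}
It follows that $v'=u\gtrsim\Psi\gtrsim1/\ell(v)$. Integrating $\ell(v)v'\gtrsim1$ yields $v\,(\ell(v)+1)\gtrsim\theta$. Since also $v\leq\theta$, we obtain $\ell(v)\asymp\ell(\theta)$. Hence
\[
u=\frac{\Psi}{x-c}\asymp\ell(\theta)^{\gamma-1}|x|^{\beta-1}.
\]
As $|x|$ grows when $\theta$ decreases, $u(\theta/2)\gtrsim u(\theta)$. Together with $\frac\theta2u(\theta/2)\leq v(\theta)\leq\theta u(\theta)$, this proves \eqref{eq:slow}.

Finally, $y'=u\,q'(v)\asymp1/(\theta\ell(\theta)^\gamma)$. Multiplying \eqref{eq:ode} by $u/g$ gives
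\[
ux'=\frac{\Psi y'}g+\frac{u\,(c_+-x)\,y_+'}g .
\]
The first term is of order $\ell(\theta)^{\gamma-2}/\theta$. The second is nonnegative and bounded, because $c_+\leq c(\frac32)$ for small $\theta$ and $F(x)|x|\to0$. By \eqref{eq:cprime} and \eqref{eq:mills}, $c'\asymp x'$. Thus $vc'\asymp\theta ux'\asymp\ell(\theta)^{\gamma-2}$, which is \eqref{eq:speed}.
\end{proof}

\end{document}
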